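\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{\mathtt T}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\M}{\mathcal M}
\newcommand{\co}{\mathsf c}
\newcommand{\si}{\mathsf s}
\newcommand{\one}{\mathbf 1}

\title{Exact energy decay and weak observability for nonlinearly damped waves on partially rectangular planar domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Dirichlet wave equation with damping $a\,g(u_t)$ on a partially rectangular planar domain, such as the square with a damped strip. The coefficient $a$ vanishes on a rectangle filled with trapped rays, and elsewhere it is comparable to the power $\beta\ge0$ of the distance to that rectangle. The feedback $g$ is continuous, odd, non-decreasing, of polynomial growth, and comparable to $s^p$ for small $s>0$. For every $p>0$ and $\beta\ge 0$ we find, up to multiplicative constants, the rate at which the energy decays uniformly over a ball of strong initial data. Weakening the feedback can improve this rate. On the square with a constant coefficient on a strip, linear damping gives $t^{-4/3}$, quadratic damping gives $t^{-26/15}$, and the best power is $p=(5+\sqrt{265})/10$. The proof rests on a weak observability inequality, in frequency-dependent time, for the undamped equation with sources.
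\end{abstract}

{\sl {\bf Subjclass[2020]:} 35B40, 35L71, 93B07, 93D15, 42B37.}

\section{Introduction}

When some rays never meet the damped region, a wave of high frequency can keep its energy for a long time. The decay of smooth solutions then depends on how this time grows with the frequency. A classical way to estimate it is to observe the undamped equation \cite{H,ATu,CPSST}. Ammari and Triki \cite{AT} recently developed this approach for linear systems, with an observation time that depends on the frequency of the state. Their example is the square with constant damping on a strip.

For linear damping this example is well understood. After the polynomial bounds of \cite{LR,BH,AL}, Stahn \cite{S} proved that the energy decays like $t^{-4/3}$, which matches the lower bound in Nonnenmacher's appendix to \cite{AL}. If the coefficient vanishes to order $\beta$ at the edge of a strip in the torus, the rate is $t^{-2(2+\beta)/(3+\beta)}$, by Kleinhenz \cite{K} and Datchev and Kleinhenz \cite{DK}. See \cite{KW,AK} for later developments. These sharp results use resolvent estimates and the theorem of Borichev and Tomilov \cite{BT}.

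Much less is known for a feedback that behaves like $s^p$ near zero. Without trapped rays the classical upper bounds are $t^{-2/(p-1)}$ for $p>1$ and $t^{-2p/(1-p)}$ for $p<1$, under suitable conditions at infinity; see for instance \cite{HZ,AA}. With trapped rays there are logarithmic bounds due to Bellassoued \cite{Be} and polynomial bounds due to Phung \cite{P}. Ammari, Bchatnia and El Mufti \cite{ABE} deduce upper bounds from weak observability. Their bounds combine the loss due to trapping with the loss due to the nonlinearity, and so they get worse as $p>1$ increases. To our knowledge, the exact rate on the square was not known for any $p\neq1$.

\medskip

Let $\Omega\subset\R^2$ be a bounded open set. Put $Q=(0,L)\times(0,\pi)$ and $\rho=\operatorname{dist}(\cdot,Q)$. We write $f\lesssim h$ for $f\le Ch$, and $f\asymp h$ for $f\lesssim h\lesssim f$. We assume throughout:
\begin{itemize}
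\item[(H1)] For some $\delta\in(0,1]$, the set $\Omega\cap\{\rho<\delta\}$ is either $(-\delta,L+\delta)\times(0,\pi)$ or $(-\delta,L)\times(0,\pi)$.
\item[(H2)] The function $a$ is measurable, $a=0$ on $Q$, and $a\asymp\rho^\beta$ on $\Omega\setminus\overline Q$, where $\beta\ge0$.
\item[(H3)] The function $g:\R\to\R$ is continuous, odd and non-decreasing. For some $0<p\le p_\infty<\infty$, we have $g(s)\asymp s^p$ on $[0,1]$ and $g(s)\lesssim s^{p_\infty}$ on $[1,\infty)$.
\end{itemize}
Let $A=-\Delta$ be the Dirichlet Laplacian, and let $X=L^2(\Omega)$, $X_1=H^1_0(\Omega)$ and $X_2=D(A)$ be the associated spaces of real functions. The damped system is
\begin{equation}\label{main}
\left\{\begin{array}{l}
u_{tt}+Au+a\,g(u_t)=0,\quad t>0,\\
u(0)=u_0\in X_2,\quad u_t(0)=u_1\in X_1,
\end{array}\right.
\end{equation}
and its energy is $E_u(t)=\frac12(\|\nabla u(t)\|_X^2+\|u_t(t)\|_X^2)$.

In dimension two the monotone map $v\mapsto ag(v)$ is continuous from $X_1$ to $X$, and bounded on bounded sets. Hence $(u,v)\mapsto(-v,Au+ag(v))$ is maximal monotone in $X_1\times X$, with domain $X_2\times X_1$. The standard theory \cite[Chapter III]{Br} gives the following.

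\begin{proposition}\label{wp}
Problem \eqref{main} has a unique solution such that $(u,u_t)$ takes values in $X_2\times X_1$ and is Lipschitz in $X_1\times X$. It satisfies
\begin{equation}\label{energy}
E_u(t_1)-E_u(t_2)=\int_{t_1}^{t_2}\!\!\int_\Omega a\,u_t\,g(u_t).
\end{equation}
If $\|(u_0,u_1)\|_{X_2\times X_1}\le M$, there is $M_1$, depending on the data only through $M$, such that
\begin{equation}\label{strong}
E_u(t)+\|u_{tt}(t)\|_X^2+\|\nabla u_t(t)\|_X^2\le M_1^2\qquad\text{for a.e. }t>0.
\end{equation}
\end{proposition}

Our purpose is to determine the size of
\[
\mathcal E_M(t)=\sup\{E_u(t):\ \|(u_0,u_1)\|_{X_2\times X_1}\le M\}.
\]
Define
\begin{equation}\label{exponents}
\kappa=\begin{cases}
\dfrac{3+\beta}{p+1+\beta},&0<p\le1,\\[3mm]
\dfrac{3p+9+4\beta}{5p+3+4\beta},&1\le p\le3,\\[3mm]
1,&p\ge3,
\end{cases}
\qquad\qquad
\gamma=\max\Big\{\kappa,\ p-1,\ \frac{1-p}p\Big\}.
\end{equation}
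Under (H1)--(H3), Theorems \ref{upper} and \ref{lower} below show that, for every $M>0$,
\begin{equation}\label{law}
\mathcal E_M(t)\asymp(1+t)^{-2/\gamma},\qquad t\ge0.
\end{equation}
For $p=1$ this is the linear rate recalled above. For $1<p<2+\frac1{2+\beta}$ it is strictly faster, although the feedback is weaker near zero.

The reason is that strong damping reflects a grazing wave instead of absorbing it. A superlinear feedback is weak on small waves and lets them in. A wave can resist by concentrating, since this raises its amplitude, but dispersion limits how long it stays concentrated. The middle line of \eqref{exponents} is the balance between these effects.

From \cite{AT} we take the scheme of observing the solution for a time fixed by its current frequency, and then iterating. No theorem of that paper is used. The energy in the normal variable in Lemma \ref{layer} is an averaged form of the one in \cite{DK}. Lemma \ref{packets} is the $L^4$ argument of Fefferman and C\'ordoba \cite{F,Co}, and we use it in the spirit of refined Strichartz estimates \cite{MVV}. Lemma \ref{compare} combines Haraux's comparison \cite{H} with convex duality as in \cite{BE}. The new steps are to choose the width of the boundary layer separately at each point of space-time, and to combine the resulting bounds for the two traces, which lie in dual Lebesgue spaces.

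\section{Main results}

We begin with a weak observability inequality for the undamped equation. Let
\[
\Phi(s)=\int_0^sg,\qquad \Phi^*(z)=\sup_{s\in\R}\,(sz-\Phi(s))\in[0,\infty].
\]
These functions are even and convex, and vanish at zero. We shall use Young's inequality $|sz|\le\Phi(s)+\Phi^*(z)$ and its equality case
\begin{equation}\label{fenchel}
s\,g(s)=\Phi(s)+\Phi^*(g(s)).
\end{equation}
By (H3), $\Phi$ is an increasing bijection of $[0,\infty)$, $\Phi(s)\asymp|s|^{p+1}$ for $|s|\le1$, and $\Phi^*(z)\lesssim|z|^{1+1/p}$ for $|z|\le g(1)$.

Let $I=(-\delta,L+\delta)$, and write $\rho(x)=\operatorname{dist}(x,[0,L])$ for $x\in I$. Let $\Gamma=\R_t\times(\R/2\pi\mathbb Z)_y$, with dual variable $\zeta=(\omega,k)\in\R\times\mathbb Z$. We denote the norm of $L^s(\Gamma)$ by $\|\cdot\|_s$, that of $L^2(I\times\Gamma)$ by $\|\cdot\|$, and that of $L^2(\{\rho>\delta/2\}\times\Gamma)$ by $\|\cdot\|_{\rm far}$. A function of $\zeta$ is identified with its Fourier multiplier, and $\Pi_\Lambda=\one_{|\zeta|\le\Lambda}$.

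\begin{theorem}\label{obs}
Let $\beta\ge0$ and let $g$ satisfy {\rm(H3)}. Let $\Lambda\ge1$ be a power of two, $\T=\Lambda^\kappa$ and $T\ge\T$. Let $U,F_0,F_1,R_0,R_1\in L^2(I\times\Gamma)$ be real and vanish for $t\notin[0,T]$, with $F_0=F_1=0$ for $x\in[0,L]$. Put $F=\max_i|F_i|$ and $R=\max_i|R_i|$. Suppose that
\begin{gather}
U_{tt}-U_{xx}-U_{yy}=F_0+R_0+\partial_t(F_1+R_1),\label{forced}\\
\int_{\{\rho>0\}\times\Gamma}\rho^\beta\big(\Phi(U)+\Phi^*(\rho^{-\beta}F)\big)\le\Lambda^{-2}.\label{budget}
\end{gather}
Then, with $\vartheta=\max(1-p,0)/(p+3+2\beta)<1$,
\begin{equation}\label{wobs}
\|\Pi_\Lambda U\|^2\le C\big(\|U\|_{\rm far}^2+\T^2\|R\|^2+\Lambda^{-2}\,\T^{1-\vartheta}T^{\vartheta}\big),
\end{equation}
where $C$ depends only on $L,\delta,\beta$ and $g$.
\end{theorem}

\begin{proof}
Set $D=\Lambda^{-2}$, $P=\omega^2-k^2$ and
\[
b=\frac{1+\beta}{2+\beta},\qquad r=\frac{p+3+2\beta}{2+\beta},\qquad \frac1q=1-\frac1r,\qquad\sigma=\frac12-\frac1r .
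\]

\noindent\emph{Step 1: frequency blocks.}
Fix an even function $\varphi\in C_c^\infty(-2,2)$ that equals $1$ on $[-1,1]$ and is non-increasing on $\R_+$. The letters $N,J$ denote numbers in $\{1,2,4,\dots\}$, with $N\le\Lambda$. Thus $D\le N^{-2}$. Put $\varphi_1=\varphi(|\zeta|)$ and $\varphi_N=\varphi(|\zeta|/N)-\varphi(2|\zeta|/N)$ for $N\ge2$. A \emph{block} is one of the symbols
\[
\chi=\varphi_N\,\varphi(P)\quad(J=1),\qquad
\chi=\varphi_N\big(\varphi(P/J^2)-\varphi(4P/J^2)\big)\one_{\pm P>0}\quad(J\ge2).
\]
We call it \emph{elliptic} if $J\ge2$ and the sign is minus. The blocks have bounded overlap, and their sum is $1$ for $|\zeta|\le\Lambda$. A block vanishes unless $J\le4N$. If $J\le N/4$, then $|\omega|,|k|\in[N/4,2N]$ on its support. It follows that in all cases the support has measure $O(J^2)$ in $\R\times\mathbb Z$.

We call a multiplier $m$ \emph{tame} if it is a function of $P/J^2$ whose derivatives of order at most four, with respect to $P/J^2$, are $O(1)$ on the support of $\chi$. The following lemma is proved in the Appendix.

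\begin{lemma}\label{kernel}
For each block there is a function $w>0$ on $\Gamma$ with $\int w=1$, $w\lesssim J^2$ and $\int|t|\,w\lesssim N$, such that for every tame $m$,
\[
|m\chi f|+N^{-1}|m\chi\,\partial_tf|\lesssim w*|f|.
\]
\end{lemma}

Fix a block. Put $V=\chi U$, and let $G$ be $\chi$ applied to the right side of \eqref{forced}. We regard these as functions of $x$ with values in $L^2(\Gamma)$. Then $V\in H^2(I;L^2(\Gamma))$ and, for tame $m$,
\begin{equation}\label{ode}
V''+PV=-G,\qquad |mV|\lesssim w*|U|,\qquad|mG|\lesssim N\,w*(F+R).
\end{equation}
Let $\mathbf d$ be a majorant of the integrand in \eqref{budget}, supported in $0\le t\le T$, whose integral is exactly $D$. Put $d=w*\int\mathbf d\,dx$. This function on $\Gamma$ satisfies
\begin{equation}\label{dbounds}
0<d\lesssim J^2D,\qquad \int_\Gamma d=D,\qquad\int_\Gamma(1+|t|/T)\,d\lesssim D.
\end{equation}
If $\rho(x)\asymp\rho(x')>0$, the inequalities of Young and Jensen give
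\begin{equation}\label{young}
\big(w*|U(x)|\big)\big(w*F(x')\big)\lesssim w*\big(\mathbf d(x)+\mathbf d(x')\big).
\end{equation}

Define
\[
\B^2=\|V\|_{\rm far}^2+\frac NJD+\frac{N^2}{J^2}\|R\|^2.
\]
The sum of $\B^2$ over all blocks is $O(\|U\|_{\rm far}^2+\Lambda D+\Lambda^2\|R\|^2)$. Since $\kappa\ge1$, it is enough to find $\epsilon_0>0$ such that every block satisfies
\begin{equation}\label{goal}
\|V\|^2\lesssim\B^2+\Big(\frac N{J\Lambda}\Big)^{\epsilon_0}\big(\T^2\|R\|^2+D\,\T^{1-\vartheta}T^\vartheta\big).
\end{equation}

For an elliptic block, $-P\ge J^2/4$. Pair the equation with $\eta^2V$, where $\eta\in C_c^\infty(I)$ equals $1$ for $\rho\le\delta/2$. Using \eqref{young}, we get
\[
J^2\|\eta V\|^2\lesssim\|V\|_{\rm far}^2+ND+N\|R\|\,\|\eta V\|,
\]
and so $\|V\|\lesssim\B$. From now on the block is not elliptic.

\medskip
\noindent\emph{Step 2: the boundary layer.}

\begin{lemma}\label{layer}
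For a block that is not elliptic, the following hold.
\begin{itemize}
\item[(i)] $\|V(x)\|_2\lesssim\B$ whenever $x\notin(0,L)$ and $\rho(x)\le\delta/2$.
\item[(ii)] The trace $\nu=V'(0)$ is a sum $\nu^\flat+\nu^\sharp$ with $|\nu^\flat|\lesssim N^{1-b/r}d^{1/q}$ and $\|\nu^\sharp\|_2\lesssim J\B$.
\item[(iii)] If $p>1$ and $J^{3+\beta}/N$ is small enough, each of $V(0)$ and $V(L)$ is a sum $h^1+h^2+h^3$ of functions in $L^2(\Gamma)$ with
\[
\|h^1\|_r\lesssim(N^bD)^{1/r},\qquad\|h^2\|_\infty\lesssim\Big(\frac{J^{2+\beta}}N\Big)^{\frac1{p-1}},\qquad\|h^3\|_2\lesssim\frac NJ\|R\|.
\]
\end{itemize}
\end{lemma}

\begin{proof}
On either component of $I\setminus(0,L)$ we use the coordinate $s=\rho(x)$. Put
\[
\co(z)=\cos(z\sqrt P),\qquad\si(z)=\frac{\sin(z\sqrt P)}{\sqrt P},\qquad\ell_J=\frac\delta{8J}.
\]
The multipliers $\co(z)$ and $\si(z)/z$ are tame, uniformly for $0<z\le2\ell_J$. For these $z$ and for $0\le s\le3\delta/4$, equation \eqref{ode} gives
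\begin{align*}
V(s)&=\big[\co(z)V(s+z)-\si(z)V'(s+z)\big]-\int_0^z\si(z')G(s+z')\,dz',\\
V'(s)&=\big[P\si(z)V(s+z)+\co(z)V'(s+z)\big]+\int_0^z\co(z')G(s+z')\,dz'.
\end{align*}
Fix $\theta\in C_c^\infty(1,2)$ with integral $1$, and put $\theta_\ell=\ell^{-1}\theta(\cdot/\ell)$ for $0<\ell\le\ell_J$. Let $Z_\ell(s)$ and $Y_\ell(s)$ be the averages of the two brackets against $\theta_\ell(z)\,dz$. Integration by parts gives
\begin{equation}\label{ZY}
\begin{aligned}
Z_\ell(s)&=\int(2\theta_\ell\co+\theta_\ell'\si)(z)\,V(s+z)\,dz,\\
Y_\ell(s)&=\int(2\theta_\ell P\si-\theta_\ell'\co)(z)\,V(s+z)\,dz.
\end{aligned}
\end{equation}
All these functions are band-limited, so the identities hold at every point of $\Gamma$.

At each point of $\Gamma$ and for each $\ell>0$, define $H_\ell>0$ by $\ell(s+\ell)^\beta\Phi(H_\ell)=d$. For $\ell\le\ell_J$, Jensen's inequality gives
\begin{equation}\label{a}
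|Z_\ell|+\ell|Y_\ell|\lesssim\frac1\ell\int_{s+\ell}^{s+2\ell}w*|U|\le H_\ell.
\end{equation}
Young's inequality gives $H_\ell\int_s^{s+2\ell}w*F\le2\ell(s+2\ell)^\beta\Phi(H_\ell)+d\lesssim d$. Hence, with $\alpha_0=\frac NJ\,w*\int_IR\,dx$,
\begin{equation}\label{b}
|V-Z_\ell|+\ell|V'-Y_\ell|\lesssim\ell\Big(\frac{Nd}{H_\ell}+J\alpha_0\Big).
\end{equation}
Note that $\|\alpha_0\|_2\lesssim\frac NJ\|R\|$.

We first take $\ell=\ell_J$ and write $Z,Y$ for $Z_\ell,Y_\ell$. Differentiating the brackets in $s$, we find
\[
Z'=Y+\int\theta_\ell(z)\si(z)G(s+z)\,dz,\qquad Y'=-PZ-\int\theta_\ell(z)\co(z)G(s+z)\,dz.
\]
For $J\ge2$ let $e(s)=\|Z\|_2^2+\|P^{-1/2}Y\|_2^2$. The terms without $G$ cancel in $e'$. Since $J^2/P$ is tame,
\[
|e'(s)|\lesssim\frac NJ\int_\Gamma\big(|Z|+J^{-1}|Y|\big)\,\frac1\ell\int_{s+\ell}^{s+2\ell}w*(F+R).
\]
We bound the term containing $F$ by the first inequality of \eqref{a} and by \eqref{young}. We bound the term containing $R$ by the Cauchy--Schwarz inequality. The result is
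\[
\int_0^{3\delta/4}|e'|\lesssim\frac NJD+\frac NJ\|R\|\sup e^{1/2}.
\]
By \eqref{ZY}, the mean of $e$ on $[\delta/2,3\delta/4]$ is $O(\|V\|_{\rm far}^2)$. Therefore $\sup e\lesssim\B^2$. For $J=1$ take $e=\|Z\|_2^2+\|Y\|_2^2$. Then $e'$ has an extra term $O(e)$, and Gronwall's lemma gives the same conclusion. In both cases
\[
\alpha:=|Z|+J^{-1}|Y|+\alpha_0\qquad\text{satisfies}\qquad\|\alpha\|_2\lesssim\B.
\]

We now let $\ell$ depend on the point of $\Gamma$. As $\ell$ increases, $H_\ell$ decreases continuously from $\infty$ to $0$. So there is a unique $\ell_*>0$ such that $H:=H_{\ell_*}$ satisfies $H^2=N\ell_*d$. Apply \eqref{a} and \eqref{b} with $\ell=\min(\ell_*,\ell_J)$. If $\ell_*\le\ell_J$, then $H\le(Nd/J)^{1/2}$ and
\begin{equation}\label{case1}
|V|\lesssim H+\alpha_0,\qquad|V'|\lesssim Nd/H+J\alpha_0.
\end{equation}
If $\ell_*>\ell_J$, then $H_{\ell_J}\ge H$ and $H_{\ell_J}^2\ge N\ell_Jd$, so that
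\begin{equation}\label{case2}
|V|\lesssim\min\big\{H_{\ell_J}+\alpha_0,\ \alpha+(Nd/J)^{1/2}\big\},\qquad|V'|\lesssim Nd/H+J\alpha.
\end{equation}
In both cases $|V|\lesssim\alpha+(Nd/J)^{1/2}$, which proves (i).

Let $s=0$. Eliminating $\ell_*$ gives $(N^bd)^{2+\beta}=H^{2+2\beta}\Phi(H)$. Thus $H^r\asymp N^bd$ where $H\le1$, and everywhere
\[
Nd/H\lesssim N^{1-b/r}d^{1/q}+Nd.
\]
By \eqref{dbounds}, $\|Nd\|_2^2\lesssim J^2N^2D^2\le J^2D\lesssim J^2\B^2$. A function bounded by a sum of non-negative functions can be split in proportion to them, so (ii) follows.

In (iii), the quantities $N^bd\lesssim J^2/N$ and $\Phi(H_{\ell_J})\lesssim J^{3+\beta}/N^2$ are small. Hence $H\le1$ and $H_{\ell_J}\le1$ everywhere. In particular $\|H\|_r^r\lesssim N^bD$. Where $\ell_*>\ell_J$ we have
\[
H_{\ell_J}^2\ge N\ell_J^{2+\beta}\Phi(H_{\ell_J})\gtrsim NJ^{-2-\beta}H_{\ell_J}^{p+1}.
\]
Now (iii) follows from \eqref{case1} and \eqref{case2}.
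\end{proof}

\noindent\emph{Step 3: reduction to the resonant case.}
On $[0,L]$ we have $F=0$ and
\begin{equation}\label{inside}
V(x)=\co(x)V(0)+\si(x)\nu-\int_0^x\si(x-x')G(x')\,dx'.
\end{equation}
Here $|\co|\lesssim1$ and $|\si|\lesssim1/J$ on the support of $\chi$. The integral therefore has $L^2(\Gamma)$ norm $O(\frac NJ\|R\|)$. With Lemma \ref{layer}(i), this gives
\[
\|V\|^2\lesssim\B^2+J^{-2}\|\nu\|_2^2.
\]
It remains to estimate $\nu$.

Suppose that $p\le1$. Then $2\le q<3$ and $1-2/q=\vartheta$. H\"older's inequality with the weight in \eqref{dbounds} gives $\int d^{2/q}\lesssim D^{2/q}T^\vartheta$. Consequently
\[
\|\nu^\flat\|_2^2\lesssim N^{2-2b/r}D^{2/q}T^\vartheta=(N/\Lambda)^{2-2b/r}D\,\T^{1-\vartheta}T^\vartheta,
\]
and \eqref{goal} holds.

Suppose that $p>1$, so that $0<\sigma<1/2$. Put
\[
\tau=(N^{p+1}D^{p-1})^{\frac2{5p+3+4\beta}},\qquad\M=ND\tau.
\]
Since $D\le N^{-2}$, we have $\tau\le N^{\kappa-1}\le N^{1/(2+\beta)}$. Since $\tau^{1+3\sigma}=N^{1-2b/r}D^{2\sigma}$, Lemma \ref{layer}(ii) gives
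\begin{equation}\label{nuq}
\|\nu^\flat\|_q^2\lesssim\M\tau^{3\sigma}.
\end{equation}
Project the identity $\nu=\nu^\flat+\nu^\sharp$ onto the support of $\chi$, which has measure $O(J^2)$. The inequalities of H\"older and Hausdorff--Young yield
\[
J^{-2}\|\nu\|_2^2\lesssim\B^2+J^{4\sigma-2}\tau^{3\sigma}\M.
\]
As $\M\le N^\kappa D$, this proves \eqref{goal} when $\tau\le1$. If $\tau>1$, then $p<3$ and $\sigma<1/6$. Fix a small constant $c>0$. For $J\ge c\tau^{1/2}$ the last term is $O(J^{-1/3}\M)$, and \eqref{goal} holds again. We are left with
\begin{equation}\label{regime}
1<p<3,\qquad J\le c\,\tau^{1/2}.
\end{equation}
In this range $\tau\ge c^{-2}$ and $J^{3+\beta}\le c^3N$, so Lemma \ref{layer}(iii) applies.

\medskip
\noindent\emph{Step 4: wave packets.}
Let $\xi_j=j\pi/L$ for $j\ge1$, and fix a power of two $\mu_1\le\min(2^{-8},\pi/(8L))$. Call a frequency \emph{resonant} if $P>0$ and $|\sqrt P-\xi_j|\le\mu_1$ for some $j$. At the other frequencies of the block, $|\si(L)|\gtrsim1/J$. By \eqref{inside} at $x=L$ and Lemma \ref{layer}(i), they contribute $O(J^2\B^2)$ to $\|\nu\|_2^2$.

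We treat the resonant frequencies with $\omega,k>0$. The other three quadrants are handled in the same way. Only $O(J)$ values of $j$ occur, and they satisfy $\xi_j\asymp J$.

Let $\mu_0$ be the power of two in $[1/\tau,2/\tau)$, and let $\mu$ run over the powers of two in $[\mu_0,\mu_1]$. Note that $N\mu\ge N/\tau\ge\tau\ge J$. Put $\Xi=N\sqrt{\mu/J}\le N/16$. Let $n$ run over the integers for which $[(n-1)\Xi,(n+1)\Xi]$ meets $[N/4,2N]$. For a smooth function $\Theta$ supported in $[-2,2]$, set
\[
m_{j,\mu,n}[\Theta]=\Theta\Big(\frac{\sqrt P-\xi_j}\mu\Big)\,\varphi\Big(2\Big(\frac k\Xi-n\Big)\Big)\,\one_{\omega>0,\,P>0}.
\]
The next lemma is also proved in the Appendix.

\begin{lemma}\label{packets}
Fix $j$ and $\mu$ as above.
\begin{itemize}
\item[(i)] If $\|\Theta\|_{C^4}\lesssim1$, the convolution kernel of $m_{j,\mu,n}[\Theta]$ has $L^1(\Gamma)$ norm $O(1)$.
\item[(ii)] Suppose that $\phi_n\in L^2(\Gamma)$ has Fourier support in the support of $m_{j,\mu,n}[\Theta]$. Then
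\[
\Big\|\sum_n\phi_n\Big\|_4^4\lesssim\sum_{n,n'}\|\phi_n\phi_{n'}\|_2^2,\qquad
\|\phi_n\phi_{n'}\|_2^2\lesssim\frac{J^{1/2}\mu^{3/2}}{1+|n-n'|}\|\phi_n\|_2^2\|\phi_{n'}\|_2^2.
\]
\end{itemize}
\end{lemma}

Let $\Theta_{\mu_0}=\varphi$, and $\Theta_\mu=\varphi-\varphi(2\,\cdot)$ for $\mu>\mu_0$. Write $m_{j,\mu,n}=m_{j,\mu,n}[\Theta_\mu]$ and $\nu_{j,\mu,n}=m_{j,\mu,n}\nu$. These symbols have bounded overlap, and their sum is at least $1$ at the frequencies under consideration. So we must bound $\sum\|\nu_{j,\mu,n}\|_2^2$.

Put $h_*=\M^{1/2}\tau^{-7/4}$. The definition of $\tau$ gives
\begin{equation}\label{hstar}
N^bD=\tau^{3/2}h_*^r,\qquad Nh_*^{p-1}=\tau^{2+\beta}.
\end{equation}
For $\mu>\mu_0$ we split $\nu_{j,\mu,n}$ at the height $\lambda=J^{3/2}h_*/\mu$. The large values will be controlled by $V(0)$ and $V(L)$, and the small values by \eqref{nuq}.

\smallskip
\noindent\emph{Large values.} Fix $\mu>\mu_0$. The symbols
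\[
\frac\mu J\,\frac{m_{j,\mu,n}}{\si(L)}\qquad\text{and}\qquad\frac\mu J\,\frac{\co(L)\,m_{j,\mu,n}}{\si(L)}
\]
have the form covered by Lemma \ref{packets}(i). Indeed, if $\sqrt P=\xi_j+\mu v$, then $\sin(L\sqrt P)=\pm\sin(L\mu v)$, and $\frac12\le|v|\le2$ on their support. Each of these two families, indexed by $(j,n)$, maps $L^\infty$ boundedly to $\ell^\infty(L^\infty)$. By bounded overlap it maps $L^2$ to $\ell^2(L^2)$. By interpolation it maps $L^r$ to $\ell^r(L^r)$.

Solve \eqref{inside} at $x=L$ for $\nu_{j,\mu,n}$, and use Lemma \ref{layer}(iii) and \eqref{hstar}. We obtain $\nu_{j,\mu,n}=\nu^1_{j,n}+\nu^2_{j,n}+\nu^3_{j,n}$, where
\begin{gather*}
\sum_{j,n}\|\nu^1_{j,n}\|_r^r\lesssim\tau^{3/2}\Big(\frac{Jh_*}\mu\Big)^r,\qquad
\|\nu^2_{j,n}\|_\infty\lesssim\Big(\frac J\tau\Big)^{\frac{2+\beta}{p-1}}\frac{Jh_*}\mu,\\
\sum_{j,n}\|\nu^3_{j,n}\|_2^2\lesssim\frac{N^2}{\mu^2}\|R\|^2.
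\end{gather*}
If the constant $c$ in \eqref{regime} is small, then $|\nu^2_{j,n}|\le\lambda/3$. So at a point where $|\nu_{j,\mu,n}|>\lambda$, one of $|\nu^1_{j,n}|$ and $|\nu^3_{j,n}|$ is at least $|\nu_{j,\mu,n}|/3$. At such a point $|\nu_{j,\mu,n}|^2\lesssim\lambda^{2-r}|\nu^1_{j,n}|^r+|\nu^3_{j,n}|^2$, because $r>2$. Hence
\begin{equation}\label{large}
\sum_{j,n}\int_{|\nu_{j,\mu,n}|>\lambda}|\nu_{j,\mu,n}|^2\lesssim(\mu\tau)^{-2}\big(J^{3-r/2}\M+N^2\tau^2\|R\|^2\big).
\end{equation}

\noindent\emph{Small values.} Fix $j$ and $\mu$. Let $f_n=\nu_{j,\mu,n}\one_{|\nu_{j,\mu,n}|\le\lambda}$ if $\mu>\mu_0$, and $f_n=\nu_{j,\mu,n}$ if $\mu=\mu_0$. Put
\[
B=\sum_n\|f_n\|_2^2<\infty,\qquad\phi_n=m_{j,\mu,n}f_n,\qquad\phi=\sum_n\phi_n.
\]
Then $\|\phi\|_2^2\lesssim\sum\|\phi_n\|_2^2\le B$. Let $\nu^\sharp_{j,\mu}$ be the projection of $\nu^\sharp$ onto the union over $n$ of the supports of $m_{j,\mu,n}$. Since the symbols are real,
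\begin{equation}\label{dual}
B=\langle\nu,\phi\rangle\lesssim\|\nu^\flat\|_q\|\phi\|_r+\|\nu^\sharp_{j,\mu}\|_2B^{1/2}.
\end{equation}

We estimate $\|\phi\|_4$ by Lemma \ref{packets}(ii). Suppose that $\mu>\mu_0$, so that $\|\phi_n\|_\infty\lesssim\lambda$, and let $n_0=(\mu\tau)^{7/4}$. The pairs with $|n-n'|\le n_0$ contribute $O(n_0\lambda^2B)$. The other pairs contribute $O(n_0^{-1}J^{1/2}\mu^{3/2}B^2)$. Therefore
\[
\|\phi\|_4^4\lesssim\tau^{-3/2}(\mu\tau)^{-1/4}B\,\big(J^3\M+J^{1/2}B\big).
\]
This also holds for $\mu=\mu_0$, where the lemma directly gives $\|\phi\|_4^4\lesssim J^{1/2}\mu_0^{3/2}B^2$.

Now $\|\phi\|_r\le\|\phi\|_2^{1-4\sigma}\|\phi\|_4^{4\sigma}$. Inserting this and \eqref{nuq} in \eqref{dual}, we get
\[
B\lesssim(\mu\tau)^{-\sigma/4}\M^{1/2}B^{1/2-\sigma}\big(J^3\M+J^{1/2}B\big)^\sigma+\|\nu^\sharp_{j,\mu}\|_2B^{1/2}.
\]
Since $\sigma<1/6$, we have $6\sigma/(1+2\sigma)<3/4$. Solving for $B$ thus gives
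\begin{equation}\label{small}
B\lesssim(\mu\tau)^{-\sigma/4}J^{3/4}\M+\|\nu^\sharp_{j,\mu}\|_2^2.
\end{equation}

Sum \eqref{large} over $\mu$, and sum \eqref{small} over $\mu$ and the $O(J)$ values of $j$. By bounded overlap, $\sum\|\nu^\sharp_{j,\mu}\|_2^2\lesssim J^2\B^2$. We conclude that
\[
J^{-2}\|\nu\|_2^2\lesssim\B^2+J^{-2}N^2\tau^2\|R\|^2+\big(J^{1-r/2}+J^{-1/4}\big)ND\tau.
\]
Since $r>2$ and $N\tau\le N^\kappa$, this proves \eqref{goal} in the last case.
\end{proof}

By \eqref{energy} and \eqref{fenchel}, the quantity in \eqref{budget} is of the kind controlled by the dissipated energy. This leads to the decay estimate.

\begin{theorem}\label{upper}
Assume {\rm(H1)--(H3)}, and let $\gamma$ be given by \eqref{exponents}. For every $M>0$ there is $C>0$ such that
\[
\mathcal E_M(t)\le C(1+t)^{-2/\gamma},\qquad t\ge0.
\]
\end{theorem}

\begin{proof}
Constants may now depend on $M$. We claim that there is $K$ such that, for every solution with data in the ball of radius $M$, every $t_0\ge0$ and every $0<\varepsilon\le M_1$,
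\begin{equation}\label{halving}
E_u(t_0)\le\varepsilon^2\quad\Longrightarrow\quad E_u(t_0+K\varepsilon^{-\gamma})\le\varepsilon^2/2.
\end{equation}
Applied with $\varepsilon_n=2^{-n/2}M_1$, this shows that $E_u\le\varepsilon_n^2$ after the time $K\sum_{i<n}\varepsilon_i^{-\gamma}\lesssim\varepsilon_n^{-\gamma}$. The theorem follows.

Suppose that \eqref{halving} fails. Translate $t_0$ to $0$, which preserves \eqref{strong}, and put $T=K\varepsilon^{-\gamma}$. Then $\varepsilon^2/2\le E_u\le\varepsilon^2$ on $[0,T]$, and
\begin{equation}\label{diss}
\int_0^T\!\!\int_\Omega a\,u_tg(u_t)=\int_0^T\!\!\int_\Omega a\big(\Phi(u_t)+\Phi^*(g(u_t))\big)\le\varepsilon^2.
\end{equation}
Below, implicit constants do not depend on $K$. The symbol $o(\cdot)$ refers to $K\to\infty$, uniformly in $u$ and $\varepsilon$. Note that $T\ge KM_1^{-\gamma}$.

Fix $\eta_0\in C_c^\infty(0,1)$ with $0\le\eta_0\le1$ and $\int\eta_0^2=1/2$. Put $\eta(t)=\eta_0(t/T)$ and $U=\eta u_t$. Multiplying \eqref{main} by $\eta^2u$ gives
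\[
\frac{T\varepsilon^2}2\le2\int\eta^2E_u=2\iint U^2+2\iint\eta\eta'u_tu-\iint\eta^2a\,g(u_t)u.
\]
The middle term is $O(\varepsilon^2)$. For the last one, let $\theta=K^{-1/2}\varepsilon^\gamma$. By (H3) and the Sobolev embedding, $\int_\Omega\Phi(\theta u)\lesssim(\theta\varepsilon)^{p+1}$. Young's inequality and \eqref{diss} then bound the last term by a constant times
\[
\theta^{-1}\big(\varepsilon^2+T(\theta\varepsilon)^{p+1}\big)=T\varepsilon^2\big(K^{-1/2}+K^{-p/2}\varepsilon^{\gamma p+p-1}\big).
\]
This is $o(T\varepsilon^2)$, because $\gamma\ge(1-p)/p$. Hence $\iint U^2\ge T\varepsilon^2/5$ for large $K$.

Next we estimate $U$ where $\rho>\delta/2$. Let $\psi\ge0$ be a Lipschitz function equal to $1$ there and to $0$ where $\rho<\delta/4$. Put $v=\psi\,(|u_t|-1)_+\in X_1$. Nash's inequality in the plane and \eqref{strong} give
\[
\|v\|_X^2\lesssim\|v\|_{L^1}\|\nabla v\|_X\lesssim\int_\Omega a\,u_tg(u_t).
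\]
Moreover $\min(|u_t|,1)^{p+1}\lesssim u_tg(u_t)$, and $|u_t|=\min(|u_t|,1)+v$ where $\rho>\delta/2$. Using \eqref{diss}, and H\"older's inequality when $p>1$, we obtain
\begin{equation}\label{far}
\iint_{\rho>\delta/2}U^2\lesssim\varepsilon^2+\one_{p>1}\,T\varepsilon^2\,(T\varepsilon^{p-1})^{-\frac2{p+1}}=o(T\varepsilon^2),
\end{equation}
because $\gamma\ge p-1$.

The function $U$ solves \eqref{forced} with
\[
F_1=-\eta\,a\,g(u_t),\qquad F_0=\eta'a\,g(u_t),\qquad R_1=2\eta'u_t,\qquad R_0=-\eta''u_t.
\]
Restrict these five functions to $\{\rho<\delta\}$ and extend them to be odd and $2\pi$-periodic in $y$. In the second case of (H1), also reflect them oddly across $x=L$ and replace $L$ by $2L$. By the Dirichlet condition, \eqref{forced} holds on $I\times\Gamma$ and $U\in H^1(I\times\Gamma)$.

For large $K$, \eqref{far} gives $\|U\|^2\ge T\varepsilon^2/6$. By \eqref{strong},
\[
\|(1-\Pi_\Lambda)U\|^2\le\Lambda^{-2}\|\nabla_{t,y}U\|^2\lesssim T\Lambda^{-2}.
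\]
We can therefore choose a power of two $\Lambda\ge1$, with $\Lambda\asymp1/\varepsilon$, such that
\begin{equation}\label{low}
\|\Pi_\Lambda U\|^2\ge T\varepsilon^2/12.
\end{equation}

We have $F\lesssim\rho^\beta|g(u_t)|$. By \eqref{diss} and convexity, \eqref{budget} holds after all five functions are multiplied by a small constant independent of $K$ and $\varepsilon$. Also $\|R\|^2\lesssim\varepsilon^2/T$, and $\T\lesssim T/K$ because $\gamma\ge\kappa$. Theorem \ref{obs} and \eqref{far} now give
\[
\|\Pi_\Lambda U\|^2\lesssim o(T\varepsilon^2)+T\varepsilon^2\big(K^{-2}+K^{\vartheta-1}\big).
\]
This contradicts \eqref{low} for large $K$.
\end{proof}

We next show that this estimate cannot be improved.

\begin{theorem}\label{lower}
Assume {\rm(H1)--(H3)}, and let $\gamma$ be given by \eqref{exponents}. For every $M>0$ there is $c>0$ such that
\[
\mathcal E_M(t)\ge c(1+t)^{-2/\gamma},\qquad t\ge0.
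\]
\end{theorem}

\begin{proof}
The following lemma lets us work with explicit functions that need not solve the damped equation.

\begin{lemma}\label{compare}
Let $\phi\in C^2([0,T];X_2)$ satisfy $\phi_{tt}+A\phi=f_1+f_2$, where $f_1,f_2\in L^1(0,T;X)$ and $f_1=0$ on $Q$. Put
\[
\mathcal C=\int_0^T\!\!\int_{\rho>0}a\big(\Phi(\phi_t)+\Phi^*(f_1/a)\big)+\Big(\int_0^T\|f_2\|_X\Big)^2.
\]
There is an absolute constant $c_0>0$ such that, if $\mathcal C\le c_0E_\phi(0)$, the solution $u$ of \eqref{main} with the initial data of $\phi$ satisfies $E_u(T)\ge E_\phi(0)/4$.
\end{lemma}

\begin{proof}
Let $z=u-\phi$, and let $\mathcal I(t)$ be the inner integral in the first term of $\mathcal C$. We have
\[
E_z'=\int_\Omega\big(-a\,g(u_t)u_t+a\,g(u_t)\phi_t-f_1u_t+f_1\phi_t-f_2z_t\big).
\]
Apply Young's inequality to the second, third and fourth terms. By \eqref{fenchel}, the terms containing $u_t$ cancel, and we get $E_z'\le2\mathcal I+\|f_2\|_X\sqrt{2E_z}$. Thus $E_z\lesssim\mathcal C$ on $[0,T]$. Similarly $|E_\phi'|\le\mathcal I+\|f_2\|_X\sqrt{2E_\phi}$, so $|E_\phi(T)-E_\phi(0)|\lesssim\sqrt{c_0}\,E_\phi(0)$. The triangle inequality finishes the proof.
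\end{proof}

For each large integer $N$ we construct a function $\phi$ such that
\begin{equation}\label{trial}
\|(\phi,\phi_t)(0)\|_{X_2\times X_1}\lesssim1,\qquad E_\phi(0)\asymp N^{-2},\qquad\mathcal C\lesssim TN^{-\gamma-2}\quad\text{for }T\le N^\gamma.
\end{equation}
Multiplying $\phi$ by a small constant puts its data in the ball of radius $M$ and does not increase $\mathcal C$. Lemma \ref{compare} then gives $\mathcal E_M(cN^\gamma)\gtrsim N^{-2}$ for a small $c>0$. The theorem follows, since $\mathcal E_M$ is non-increasing.

\smallskip
\noindent\emph{Case 1: $\gamma=p-1$.} Let $Ae_1=\lambda_1e_1$ with $e_1\neq0$, and take $\phi=N^{-1}\cos(\sqrt{\lambda_1}\,t)\,e_1$. Then $f_1=f_2=0$ and $\mathcal C\lesssim TN^{-p-1}$.

\smallskip
\noindent\emph{Case 2: $\gamma=(1-p)/p$.} Take $\phi=N^{-1}\phi_0$, where $0\ne\phi_0\in C_c^\infty(\Omega\setminus\overline Q)$ does not depend on $t$. With $f_1=A\phi$ and $f_2=0$ we get $\mathcal C\lesssim TN^{-1-1/p}$.

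\smallskip
\noindent\emph{Case 3: $\gamma=\kappa$.} Here $p<3$ and $1<\kappa<3$. Put $\xi=\pi/L$, $\omega=\sqrt{N^2+\xi^2}$ and
\[
\ell=N^{1-\kappa},\qquad W=\begin{cases}1,&p\le1,\\N^{-1}\ell^{-1/2},&p>1,\end{cases}\qquad h=\frac{\ell}{N\sqrt W}.
\]
Then $\ell\to0$ and $h\to0$. If $p>1$, also $W\to0$ and $NW\to\infty$. The definition of $\kappa$ is equivalent to
\begin{equation}\label{balance}
N\ell^{2+\beta}h^{p-1}=1.
\end{equation}

If $p\le1$, let $v=\sin(Ny)\cos(\omega t)$. If $p>1$, let
\begin{gather*}
v(t,y)=\sum_{n\in\mathbb Z}\big(v_0(t,y+2\pi n)-v_0(t,-y+2\pi n)\big),\\
v_0(t,y)=W^{-1/2}\,\varphi\Big(\frac{y-\pi/2-Nt/\omega}W\Big)\cos(Ny-\omega t).
\end{gather*}
In both cases $v$ vanishes at $y=0$ and $y=\pi$. At each time it is supported in a subset of $(0,\pi)$ of measure $O(W)$, and $|v|+N^{-1}|v_t|\lesssim W^{-1/2}$. Moreover
\[
\|v_{tt}-v_{yy}+\xi^2v\|_{L^2(0,\pi)}\lesssim\ell.
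\]
Indeed, the left side is zero for $p\le1$. For $p>1$ only the term containing $\varphi''$ survives, and it carries the factor $\xi^2\omega^{-2}W^{-2}\lesssim\ell$.

Let $S(x)=\sin(\xi x)\,\varphi(\rho(x)/\ell)$. Take $\phi=N^{-2}S(x)v(t,y)$ on $\{\rho<\delta\}$, and $\phi=0$ on the rest of $\Omega$. The first two properties in \eqref{trial} hold, since $S$ and $S'$ are bounded and $\|S''\|_{L^2}\lesssim\ell^{-1/2}\le N$. Put
\[
f_1=-N^{-2}(S''+\xi^2S)\,v,\qquad f_2=N^{-2}S\,(v_{tt}-v_{yy}+\xi^2v).
\]
Where $\rho>0$, the function $\phi_t$ is supported in $\rho\le2\ell$ and $|\phi_t|\lesssim h$. The function $f_1$ is supported in $\ell\le\rho\le2\ell$, and \eqref{balance} gives $|f_1|\lesssim h/(N\ell^2)=\ell^\beta h^p$. Therefore
\[
\mathcal C\lesssim TW\ell^{1+\beta}h^{p+1}+(TN^{-2}\ell)^2=N^{-2}\big(TN^{-\kappa}+T^2N^{-2\kappa}\big).
\]
This is the last property in \eqref{trial}.
\end{proof}

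\begin{remark}
The data in Theorem \ref{lower} depend on $t$. The theorem identifies the best rate that is uniform on a ball, and it says nothing about the asymptotics of a single solution. The proofs use dimension two, and we make no claim in higher dimensions.
\end{remark}

\section{Application to the square with a damped strip}

Let $\Omega=(0,1)^2$, $a_0>0$ and $0<x_0<1$, and let $g$ satisfy (H3). Consider
\begin{equation}\label{square}
\left\{\begin{array}{ll}
u_{tt}-\Delta u+a_0\one_{\{x<x_0\}}\,g(u_t)=0&\text{in }(0,\infty)\times\Omega,\\
u=0&\text{on }(0,\infty)\times\partial\Omega.
\end{array}\right.
\end{equation}
For $g(s)=s$ this is the example of \cite{AT,S}. Here $X_2=H^2(\Omega)\cap H^1_0(\Omega)$. After a dilation of space-time and a translation, the second case of (H1) holds, and (H2) holds with $\beta=0$. The powers at which the maximum in \eqref{exponents} changes branch are
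\[
p_-=\frac{\sqrt{13}-3}2\approx0.303,\qquad p_+=\frac{5+\sqrt{265}}{10}\approx2.128.
\]
Theorems \ref{upper} and \ref{lower} give the following.

\begin{corollary}
For system \eqref{square} and every $M>0$, we have $\mathcal E_M(t)\asymp(1+t)^{-\alpha(p)}$, where
\[
\alpha(p)=\begin{cases}
\dfrac{2p}{1-p},&0<p\le p_-,\\[3mm]
\dfrac{2(p+1)}3,&p_-\le p\le1,\\[3mm]
\dfrac{2(5p+3)}{3(p+3)},&1\le p\le p_+,\\[3mm]
\dfrac2{p-1},&p\ge p_+.
\end{cases}
\]
\end{corollary}

The value $\alpha(1)=4/3$ is Stahn's, and $\alpha(p)>4/3$ exactly when $1<p<5/2$. For example, the feedback $g(s)=s\min(|s|,1)$ is nowhere larger in modulus than the linear one, yet it gives the rate $t^{-26/15}$. So does the quadratic drag $g(s)=s|s|$. The largest exponent is $\alpha(p_+)\approx1.773$. For $p\le p_-$ and for $p\ge p_+$, the exponent is the classical one for damping without trapped rays.

The law \eqref{law} also applies to the Bunimovich stadium, with $a$ as in (H2), when $Q$ has full height and stops short of both ends of the rectangular part. Hypothesis (H2) does not require $a$ to be continuous or independent of $y$.

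\section{Appendix}

In both proofs we view the symbols as functions on $\R^2$. The kernel on $\Gamma$ is the periodization in $y$ of the kernel on $\R^2$.

\begin{proof}[Proof of Lemma \ref{kernel}]
Let $w$ be the periodization of
\[
J^2\sum_\pm\big(1+N|t\pm y|+J^2N^{-1}|t\mp y|\big)^{-4},
\]
divided by its integral. This integral does not depend on $N$ or $J$, and the three stated properties of $w$ follow directly. If $N=1$, then $J\le4$ and the kernel bound is immediate.

Let $N\ge2$. On the support of $\chi$, one of $|\omega\pm k|$ is at least $N/2$. By a smooth partition of unity in $\zeta/N$ and by symmetry, we may assume that $|\omega+k|\ge N/4$. Write
\[
\omega+k=Ns_1,\qquad\omega-k=J^2N^{-1}s_2.
\]
Then $P/J^2=s_1s_2$. Since $J\le4N$, the vector $\zeta/N$ is a linear function of $s=(s_1,s_2)$ with bounded coefficients. So the localized symbols $m\chi$ and $m\chi\,\omega/N$ are supported in $|s|\lesssim1$ and are bounded in $C^4$ as functions of $s$. Finally,
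\[
2(\omega t+ky)=Ns_1(t+y)+J^2N^{-1}s_2(t-y),\qquad d\omega\,dk=\tfrac12J^2\,ds.
\]
Four integrations by parts give the required bound on the kernels.
\end{proof}

\begin{proof}[Proof of Lemma \ref{packets}]
Write $\xi=\xi_j$, $\varpi(k)=\sqrt{k^2+\xi^2}$ and $\eta=J\mu/N$. The symbol with index $n$ is supported in
\[
S_n=\{|k-n\Xi|\le\Xi,\ |\omega-\varpi(k)|\le C\eta\}.
\]
On these sets $k\in[N/8,3N]$. On that interval $\varpi''\asymp J^2N^{-3}=\eta\,\Xi^{-2}$, and $|\varpi^{(i)}|\lesssim J^2N^{-1-i}\le\eta\,\Xi^{-i}$ for each $i\ge2$.

\smallskip
(i) Use the affine coordinates
\[
k=n\Xi+\Xi s_1,\qquad\omega=\varpi(n\Xi)+\varpi'(n\Xi)\,\Xi s_1+\eta s_2.
\]
By Taylor's formula, $\omega-\varpi(k)=\eta(s_2-\psi(s_1))$, where $\psi$ and its derivatives are bounded for $|s_1|\le1$. Hence $|s|\lesssim1$ on $S_n$. On the support of the symbol, the functions
\[
v:=\frac{P-\xi^2}{J\mu}=(s_2-\psi(s_1))\,\frac{\omega+\varpi(k)}N,
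\qquad
\frac{\sqrt P-\xi}\mu=\frac v{\xi/J+\sqrt{(\xi/J)^2+\mu v/J}}
\]
have bounded derivatives in $s$, because $\sqrt P\asymp\xi\asymp J$ there. So the symbol is bounded in $C^4$ as a function of $s$, and its support is bounded. The $L^1(\R^2)$ norm of an inverse Fourier transform is invariant under affine changes of the frequency variable. This proves (i).

\smallskip
(ii) Fix $(\omega_0,k_0)\in\R\times\mathbb Z$, and consider its decompositions as the sum of a point of some $S_n$ and a point of some $S_{n'}$. Write the $k$-components of the two points as $k_0/2\pm z$. Then
\[
\omega_0=\Psi(z)+O(\eta),\qquad\Psi(z)=\varpi(k_0/2+z)+\varpi(k_0/2-z).
\]
The function $\Psi$ is even, and $\Psi''\asymp\eta\,\Xi^{-2}$. So any two decompositions, with parameters $z$ and $\tilde z$, satisfy
\begin{equation}\label{curv}
|z^2-\tilde z^2|\lesssim\Xi^2.
\end{equation}
In particular $|z|$ is determined up to $O(\Xi)$, and the sets $S_n+S_{n'}$ have bounded overlap. Plancherel's theorem applied to $(\sum\phi_n)^2$ gives the first inequality.

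Now fix $n$ and $n'$. We claim that $z$ lies in an interval of length $O(\Xi/(1+|n-n'|))$. This is clear if $|n-n'|<4$. Otherwise $z$ has a fixed sign and $|z|\asymp|n-n'|\,\Xi$, and the claim follows from \eqref{curv}. Since $|n-n'|\lesssim N/\Xi$ and $N\mu\ge J$,
\[
\frac\Xi{1+|n-n'|}\gtrsim\frac{\Xi^2}N=\frac{N\mu}J\ge1.
\]
The number of possible integers $k_0/2+z$ is therefore also $O(\Xi/(1+|n-n'|))$. It follows that $S_n\cap((\omega_0,k_0)-S_{n'})$ has measure $O(\eta\,\Xi/(1+|n-n'|))$ in $\R\times\mathbb Z$. Since $\eta\,\Xi=J^{1/2}\mu^{3/2}$, the Cauchy--Schwarz inequality applied to $\widehat\phi_n*\widehat\phi_{n'}$ gives the second inequality.
\end{proof}

\end{document}
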